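\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Da}{{}^{C}\!D^{\alpha}_{0^+}}
\newcommand{\Ia}{I^{\alpha}_{0^+}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{Critical fractional coupled delay systems: a stability criterion\\
and the H\"older threshold $\alpha^2$ for Mittag-Leffler decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halanay-type estimates for a Caputo equation of order $\alpha\in(0,1)$ coupled to a difference equation require the difference part to be a strict contraction. We study linear systems in the critical case, where the matrix of the difference part has spectral radius one. Under a nondegeneracy condition on the coupling, we give necessary and sufficient conditions for all solutions with continuous initial data to tend to zero. These conditions can be met for every $\alpha<1$, whereas every nondegenerate critical system of order one has an unbounded solution. When they hold and $0<\gamma\le\alpha$, an individual solution is $O(t^{-\gamma})$ if and only if the critical component of its initial function is H\"older continuous with exponent $\alpha\gamma$. Thus the Mittag-Leffler rate $t^{-\alpha}$ corresponds exactly to the exponent $\alpha^2$. As an application, we prove linearized stability for critical fractional neutral equations with small H\"older data.
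\end{abstract}

\section{Introduction}

Solutions of stable time-fractional equations typically decay like $E_\alpha(-\lambda t^\alpha)$, that is, like $t^{-\alpha}$. For equations with delay this is often proved with a fractional Halanay inequality \cite{WZ,WXS}. Thinh, Tuan, Wang and Yang \cite{TTWY} obtained a coupled inequality of this type and applied it to neutral equations and to the system
\begin{equation}\label{sys}
\begin{cases}
\Da x(t)=Ax(t)+Bx(t-\tau_1)+Ey(t-\tau_2), & t>0,\\
y(t)=Cx(t)+Dy(t-\tau_3), & t\ge0,\\
x=\varphi,\quad y=\psi & \text{on }[-\tau,0].
\end{cases}
\end{equation}
Here $0<\alpha<1$, $x(t)\in\R^d$, $y(t)\in\R^n$, the delays are positive and $\tau=\max_i\tau_i$. The initial data are always assumed to be continuous and compatible, meaning that $\psi(0)=C\varphi(0)+D\psi(-\tau_3)$. The criterion in \cite{TTWY} gives the rate $t^{-\alpha}$ for all such data. It requires a norm of $D$ to be smaller than one, and it ceases to apply as that norm approaches one. We ask what remains of Mittag-Leffler stability when the spectral radius satisfies
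\[
\rho(D)=1 .
\]
This is assumed throughout the paper.

Let us recall the closest earlier work. Positive systems of the form \eqref{sys} were studied in \cite{TT}, and fractional neutral equations in \cite{TTG,WXS}. For fractional neutral systems with commensurate delays, chains of poles approaching the imaginary axis were located in \cite{FBO,NBF}, where $H_\infty$-stability of the transfer function is characterized. Condition (H3) below is a first-order root-location condition of that kind. However, $H_\infty$-stability is an $L^2$ input--output property and does not by itself control solutions pointwise. For scalar critical equations of order one, Junca and Lombard \cite{JL} proved convergence for $H^1$ data by an energy method. The contrast between $\alpha<1$ and $\alpha=1$ found below has a precedent in operator theory. If $V$ is the Volterra operator, then $I-V^\alpha$ satisfies Ritt's condition and is power bounded \cite{Ly}, while $I-V$ is power bounded on $L^p(0,1)$ only for $p=2$ \cite{MSZ}. We know of no earlier criterion for pointwise stability of critical fractional systems, nor of a characterization of their decay rates.

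To state the results, let $\Sigma$ be the set of eigenvalues of $D$ of modulus one. For $\mu\in\Sigma$ let $P_\mu$ be the spectral projection and $V_\mu\subset\C^n$ its range. Put
\[
P=\sum_{\mu\in\Sigma}P_\mu,\qquad K_\mu=P_\mu CE|_{V_\mu},\qquad
\Delta(s)=\begin{pmatrix}s^\alpha I-A-e^{-s\tau_1}B&-e^{-s\tau_2}E\\-C&I-e^{-s\tau_3}D\end{pmatrix},
\]
with the principal branch of $s^\alpha$. We call \eqref{sys} \emph{nondegenerate} if every $K_\mu$ is invertible. Consider the following conditions.
\begin{itemize}
\item[(H1)] Every $\mu\in\Sigma$ is a semisimple eigenvalue of $D$.
\item[(H2)] The ratio $m=\tau_2/\tau_3$ is an integer.
\item[(H3)] For every $\mu\in\Sigma$, each eigenvalue $\kappa$ of $K_\mu$ is nonzero and $|\arg(-\mu^{-m}\kappa)|<(1-\alpha)\pi/2$.
\item[(H4)] $\det\Delta(s)\ne0$ whenever $\re s\ge0$.
\end{itemize}
The paper makes three contributions.
\begin{itemize}
\item All solutions of a nondegenerate system tend to zero if and only if (H1)--(H4) hold (Theorem \ref{thm:crit}). No arithmetic condition is placed on $\tau_1$.
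\item Under (H1)--(H4), the component $x$ is always $O(t^{-\alpha})$. For $0<\gamma\le\alpha$, the component $y$ is $O(t^{-\gamma})$ if and only if $P\psi$ is H\"older continuous with exponent $\alpha\gamma$ on $[-\tau_3,0]$ (Theorems \ref{thm:decay} and \ref{thm:holder}).
\item The same rates hold for superlinear perturbations of stable critical neutral equations, for data that are small in the corresponding H\"older norm (Theorem \ref{thm:nl}).
\end{itemize}
The proofs use dyadic estimates and rescaling of Fourier multipliers, techniques familiar from the maximum-norm theory of difference schemes \cite{BTW}. The passage from decay to regularity is modelled on the inverse theorems of approximation theory.

We use the following notation. Let $\Ia f=g_\alpha*f$ with $g_\alpha(t)=t_+^{\alpha-1}/\Gamma(\alpha)$, and let $\Da x=\frac{d}{dt}I^{1-\alpha}_{0^+}(x-x(0))$. Solutions are continuous, and $\Da x=F$ is understood as $x=x(0)+\Ia F$. In linear problems we allow complex data. The Euclidean norm and its operator norm are $\|\cdot\|$, and $\Theta=\|\varphi\|_\infty+\|\psi\|_\infty$. We write $\br t=1+|t|$, so that $\br{t+r}\le\br t\br r$. The modulus of continuity of $g$ is $\osc(g,h)$; it satisfies $\osc(g,h')\le(1+h'/h)\osc(g,h)$. We put $[g]_\beta=\sup_{h>0}h^{-\beta}\osc(g,h)$. For $P\psi$ both quantities refer to the interval $[-\tau_3,0]$. A hat denotes the Laplace transform, and the Fourier transform of a measure $\nu$ is $\int e^{-i\omega t}\,d\nu(t)$. The positive constants $M,c$ do not depend on the data and may change from line to line.

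Rescaling time multiplies $A,B,E$ by a positive number and preserves all our statements. In the proofs we therefore take $\tau_3=1$.

\section{The resolvent of a critical coupled system}

\subsection{Preliminaries}

We first reduce \eqref{sys} to the forced system
\begin{equation}\label{forced}
\begin{cases}
\Da x(t)=Ax(t)+Bx(t-\tau_1)+Ey(t-\tau_2)+f(t),\\
y(t)=Cx(t)+Dy(t-1)+g(t),
\end{cases}
\qquad (x,y)=0\ \text{ for }t\le0 .
\end{equation}
Here $f,g$ are continuous on $[0,\infty)$, $g(0)=0$, and $u=(f,g)$ is extended by zero to $t<0$.

\begin{lemma}\label{lem:wp}
System \eqref{forced} has a unique solution. There is $\sigma_0>0$ such that, for all $T>0$,
\[
\sup_{0\le t\le T}e^{-\sigma_0t}\|(x,y)(t)\|\le M\sup_{0\le t\le T}e^{-\sigma_0t}\big(\|\Ia f(t)\|+\|g(t)\|\big).
\]
\end{lemma}

\begin{proof}
Write the first equation in integral form and insert it into the term $Cx(t)$ of the second. In the weighted norm, the linear part of the resulting fixed point equation has norm at most $M(\sigma_0^{-\alpha}+e^{-\sigma_0})$. This is less than $1/2$ for large $\sigma_0$.
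\end{proof}

\begin{lemma}\label{lem:red}
System \eqref{sys} has a unique solution. It is the sum of a function bounded by $M\Theta e^{-ct}$ and the solution of \eqref{forced} for a forcing $u=(f,g)$ with the following properties. For all $t,r\in\R$,
\begin{equation}\label{u}
\|u(t)\|\le M\Theta\br t^{-\alpha},\qquad \|u(t-r)-u(t)\|\le M\Theta\br r^2\br t^{-1-\alpha},
\end{equation}
and $t^\alpha u(t)\to(\varphi(0),0)/\Gamma(1-\alpha)$ as $t\to\infty$. The function $g$ is continuous on $\R$, is supported in $[0,2]$, and satisfies
\begin{equation}\label{g}
\osc(g,h)\le M\big(\osc(P\psi,h)+\Theta h\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta(t)=(1-t)_+$ and $Q=I-P$. Extend $\varphi,\psi$ to functions $\bar x,\bar y$ by setting, for $t\ge0$,
\[
\bar x(t)=\eta(t)\varphi(0),\qquad P\bar y(t)=\eta(t)P\psi(0),\qquad Q\bar y(t)=QC\bar x(t)+DQ\bar y(t-1).
\]
These functions are continuous by compatibility. They are bounded by $M\Theta e^{-ct}$ because $\rho(DQ)<1$. The pair $(x,y)$ solves \eqref{sys} exactly when $(x-\bar x,y-\bar y)$ solves \eqref{forced} with
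\begin{align*}
f(t)&=A\bar x(t)+B\bar x(t-\tau_1)+E\bar y(t-\tau_2)+f_0(t)\varphi(0),
\qquad f_0(t)=\frac{t^{1-\alpha}-(t-1)_+^{1-\alpha}}{\Gamma(2-\alpha)},\\
g(t)&=\eta(t)P\big(C\varphi(0)-\psi(0)\big)+DP\bar y(t-1).
\end{align*}
Compatibility gives $g(0)=0$, and the assertions on $g$ follow. Since $f_0(t)\sim t^{-\alpha}/\Gamma(1-\alpha)$, we obtain the limit and the first bound in \eqref{u}. If $|t|\le4$ or $|r|\ge|t|/2$, the second bound follows from the first. Otherwise it follows from the exponential decay of $\bar x,\bar y$ and from $|f_0'(t)|\le Mt^{-1-\alpha}$ for $t\ge2$.
\end{proof}

The next lemma converts bounds in the variable $z=s^{-\alpha}$ into bounds in time. Given $z_0\in(0,1)$ and $\vartheta\in(\alpha\pi/2,\pi/2)$, put
\[
\mathcal S=\{z:\ 0<|z|<z_0,\ |\arg z|<\vartheta\},\qquad L=3+1/\alpha .
\]
Choose $R\ge1$ with $2R^{-\alpha}<z_0$, and $\chi\in C_c^\infty((-2R,2R))$ with $\chi=1$ on $[-R,R]$.

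\begin{lemma}\label{lem:symb}
Let $k\ge0$ and $|r_0|\le1$. Let $r$ be analytic in $\mathcal S$ with
\[
|r(z)|\le e^{-c\br k|z|},\qquad |r(z)-r_0|\le\br k|z| .
\]
Then $(1-\chi(\omega))\,r((i\omega)^{-\alpha})$ is the Fourier transform of a measure $\nu$ such that
\[
\nu(\R)=0,\qquad \int\big\langle\br k^{1/\alpha}t\big\rangle^L\,d|\nu|(t)\le M,
\]
with $M$ independent of $k,r,r_0$. If $r_0=0$, then $\nu$ is absolutely continuous.
\end{lemma}

\begin{proof}
Let $\Lambda=\br k^{1/\alpha}$ and $a(\xi)=(1-\chi(\Lambda\xi))\,r(\br k^{-1}(i\xi)^{-\alpha})$. Fix a small $\delta>0$. For real $\xi$ with $|\xi|\ge R/\Lambda$, the map $\xi'\mapsto\br k^{-1}(i\xi')^{-\alpha}$ sends the disc $|\xi'-\xi|\le\delta|\xi|$ into the part of $\mathcal S$ where $\frac12|\xi|^{-\alpha}\le\br k|z|\le2|\xi|^{-\alpha}$. Also $|\partial_\xi^p\chi(\Lambda\xi)|\le M_p|\xi|^{-p}$. Cauchy's estimates therefore give, for each $p\ge0$,
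\[
|a^{(p)}(\xi)|\le M_p|\xi|^{-p}e^{-c|\xi|^{-\alpha}/2}\quad(\xi\neq0),\qquad
|(a-r_0)^{(p)}(\xi)|\le M_p|\xi|^{-\alpha-p}\quad(|\xi|\ge2R).
\]
Hence $b=a-r_0$ satisfies $|b^{(p)}(\xi)|\le M_p\br\xi^{-\alpha-p}$ on $\R$.

Use a dyadic partition of unity to write $b=\sum_{j\ge0}b_j$, where $\br\xi$ is comparable to $2^j$ on the support of $b_j$. Integration by parts shows that the inverse Fourier transform satisfies $|\check b_j(t)|\le M_p2^{j(1-\alpha)}\br{2^jt}^{-p}$. Thus $\int\br t^L|\check b_j|\,dt\le M2^{-j\alpha}$. It follows that $a$ is the Fourier transform of $r_0\delta_0+\check b$, where $\int\br t^L|\check b|\,dt\le M$. Take $\nu=r_0\delta_0+\Lambda\check b(\Lambda t)\,dt$. Its total mass is $a(0)=0$.
\end{proof}

\subsection{Estimates of the resolvent}

Assume (H1)--(H3). For small $z$ and $|w|\le2$, let $W=(I-z(A+wB))^{-1}$. Define matrices $Y_k=Y_k(z,w)$ by
\begin{equation}\label{Yk}
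Y_k=DY_{k-1}+zCWE\,Y_{k-m}\quad(k\ge1),\qquad Y_0=I,\qquad Y_k=0\quad(k<0).
\end{equation}
They are analytic in $(z,w)$.

\begin{lemma}\label{lem:avg}
One can choose $z_0$ and $\vartheta$ so that, for $z\in\mathcal S$, $|w|\le2$ and $k\ge0$,
\[
\|Y_k\|\le Me^{-ck|z|},\qquad\|Y_k-D^k\|\le Mk|z| .
\]
\end{lemma}

\begin{proof}
The matrix $Y_k$ is the upper left block of $T^k$, where $T$ acts on $(\C^n)^m$ by
\[
T(v_1,\dots,v_m)=(Dv_1+zCWEv_m,\,v_1,\dots,v_{m-1}).
\]
We have $T=T_0+zT_1+O(|z|^2)$ uniformly in $w$, with $T_0,T_1$ independent of $w$. The nonzero eigenvalues of $T_0$ are those of $D$, with the same multiplicities. For $\mu\in\Sigma$ put $\iota_\mu v=(v,\mu^{-1}v,\dots,\mu^{1-m}v)$. By (H1), the spectral projection of $T_0$ at $\mu$ is $\Pi_\mu(v_1,\dots,v_m)=\iota_\mu P_\mu v_1$, and
\[
T_0\iota_\mu v=\mu\,\iota_\mu v,\qquad\Pi_\mu T_1\iota_\mu v=\mu^{1-m}\iota_\mu K_\mu v\qquad(v\in V_\mu).
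\]
Let $\Pi_0=I-\sum_\mu\Pi_\mu$. The restrictions of $T_0$ to the ranges of these projections have disjoint spectra. Solving Sylvester equations, we find $S$ such that $T_1+T_0S-ST_0$ is the block diagonal part of $T_1$. Then
\[
(I+zS)^{-1}T(I+zS)=U(z)+O(|z|^2),
\]
where $U(z)$ is block diagonal. It acts as $\mu\exp(z\mu^{-m}K_\mu)$ on $\iota_\mu V_\mu\cong V_\mu$, and as $\Pi_0(T_0+zT_1)$ on the range of $\Pi_0$.

By (H3) there are $\vartheta>\alpha\pi/2$ and $c>0$ such that $\re(z\mu^{-m}\kappa)\le-3c|z|$ for $|\arg z|\le\vartheta$ and all eigenvalues $\kappa$ of $K_\mu$. On the range of $\Pi_0$, the matrix $T_0$ is a strict contraction in a suitable norm. Hence $\|U(z)^k\|\le Me^{-2ck|z|}$ on $\mathcal S$ if $z_0$ is small.

The norms $\|v\|_z=\sup_ke^{2ck|z|}\|U(z)^kv\|$ are therefore equivalent to $\|v\|$, uniformly in $z$. In this norm, $U(z)+O(|z|^2)$ has norm at most $e^{-2c|z|}+M|z|^2\le e^{-c|z|}$, after a further decrease of $z_0$. Thus $\|T^k\|\le Me^{-ck|z|}$. The second estimate follows from $T^k-T_0^k=\sum_{j<k}T^{k-1-j}(T-T_0)T_0^j$.
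\end{proof}

Below, subscripts $ij$ with $i,j\in\{1,2\}$ denote blocks with respect to $\C^d\times\C^n$. For $k,l\ge0$ put $t_{kl}=k+l\tau_1$. We shall use the inequality
\begin{equation}\label{sum}
\sum_{k,l\ge0}2^{-l}\br k^{-1}\br{t-t_{kl}}^{-1-\alpha}\le M\br t^{-1}.
\end{equation}
To see it, split the sum over $k$ at $k=|t-l\tau_1|/2$. This bounds that sum by $M\br{t-l\tau_1}^{-1}\le M\br{l\tau_1}\br t^{-1}$, which can be summed against $2^{-l}$.

\begin{theorem}\label{thm:res}
Assume {\rm(H1)--(H4)}. There is a matrix-valued measure $G$, supported in $[0,\infty)$ and with Fourier transform $\Delta(i\omega)^{-1}$, such that the solution of \eqref{forced} with bounded $u$ equals $G*u$ almost everywhere. It has the form
\begin{equation}\label{G}
G=G^0+\sum_{k,l\ge0}\nu^{kl}(\cdot-t_{kl}),
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(i)] $G^0$ is a function with $\|G^0(t)\|\le M\br t^{-1-\alpha}$ and $\int_\R G^0\,dt=\Delta(0)^{-1}$.
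\item[(ii)] $\nu^{kl}(\R)=0$, and
\[
\int\big\langle\br k^{1/\alpha}t\big\rangle^L\,d|\nu^{kl}_{ij}|(t)\le
\begin{cases}M2^{-l},&(i,j)=(2,2),\\ M2^{-l}\br k^{-1},&(i,j)\ne(2,2).\end{cases}
\]
\item[(iii)] $G_{21}$ is a function with $\int_t^{t+1}\|G_{21}(r)\|\,dr\le M\br t^{-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{High frequencies.} Let $\re s\ge0$ and $|s|\ge R$. Put $z=s^{-\alpha}\in\mathcal S$, $w=e^{-s\tau_1}$ and $\zeta=e^{-s}$. The Schur complement of the first block of $\Delta(s)$ is $I-\zeta D-\zeta^mzCWE$. By \eqref{Yk} and Lemma \ref{lem:avg}, its inverse is $\sum_k\zeta^kY_k$. Block inversion gives
\[
\Delta(s)^{-1}=\sum_{k\ge0}\zeta^k
\begin{pmatrix}\delta_{k0}zW+z^2WEY_{k-m}CW&zWEY_{k-m}\\ zY_kCW&Y_k\end{pmatrix}
=\sum_{k,l\ge0}e^{-st_{kl}}R^{kl}(z),
\]
where $R^{kl}(z)$ is the coefficient of $w^l$ in the $k$-th matrix. Cauchy's estimate on $|w|=2$ yields, for all $z\in\mathcal S$,
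\begin{gather*}
\|R^{kl}_{22}(z)\|\le M2^{-l}e^{-ck|z|},\qquad\|R^{kl}_{22}(z)-\delta_{l0}D^k\|\le M2^{-l}k|z|,\\
\|R^{kl}_{ij}(z)\|\le M2^{-l}|z|e^{-ck|z|}\quad\text{for }(i,j)\ne(2,2).
\end{gather*}
In particular, the double series is dominated by $M|s|^\alpha$.

Up to a constant factor, Lemma \ref{lem:symb} applies to the entries of $2^lR^{kl}_{22}$. With $r_0=0$ and $c/2$ in place of $c$, it also applies to the entries of $2^l\br kR^{kl}_{ij}$ for $(i,j)\ne(2,2)$. We obtain measures $\nu^{kl}$ satisfying (ii), with Fourier transforms $(1-\chi(\omega))R^{kl}((i\omega)^{-\alpha})$. By (ii), the series in \eqref{G} converges absolutely against the weight $\br t^{-2}$. By dominated convergence, its Fourier transform is $(1-\chi(\omega))\Delta(i\omega)^{-1}$.

\emph{Low frequencies.} Let $G^0$ be the inverse Fourier transform of $\chi(\omega)\Delta(i\omega)^{-1}$, which is continuous by (H4). Then $G^0$ is bounded. The function $b(\omega)=\chi(\omega)(\Delta(i\omega)^{-1}-\Delta(0)^{-1})$ satisfies $\|b^{(p)}(\omega)\|\le M|\omega|^{\alpha-p}$ for $p=0,1,2$. For $|t|\ge1$ split $b$ into $\chi(t\omega)b$ and $(1-\chi(t\omega))b$. The first part has $L^1$ norm at most $M|t|^{-1-\alpha}$. Two integrations by parts bound the contribution of the second by
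\[
Mt^{-2}\int_{|\omega|\ge1/|t|}|\omega|^{\alpha-2}\,d\omega\le M|t|^{-1-\alpha}.
\]
Since $\chi(\omega)\Delta(0)^{-1}$ is a Schwartz function, (i) follows. Statement (iii) follows from (i), (ii), \eqref{sum} and the last assertion of Lemma \ref{lem:symb}.

\emph{Causality.} The function $(1+s)^{-2}\Delta(s)^{-1}$ is analytic for $\re s>0$ and continuous for $\re s\ge0$. It is bounded there by $M(1+|s|)^{\alpha-2}$. By the Paley--Wiener theorem, it is the Laplace transform of some $G_1\in L^2(0,\infty)$. Comparing Fourier transforms gives $G=(1+\frac d{dt})^2G_1$. So $G$ is supported in $[0,\infty)$ and $\hat G=\Delta^{-1}$. By Lemma \ref{lem:wp}, the solution of \eqref{forced} has a Laplace transform for large $\re s$. This transform equals $\Delta^{-1}\hat u$, so the solution is $G*u$.
\end{proof}

\section{Stability and Mittag-Leffler decay of critical linear coupled systems}

We begin with the estimate that replaces the Halanay bound in the critical case.

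\begin{theorem}\label{thm:decay}
Assume {\rm(H1)--(H4)}. Every solution of \eqref{sys} satisfies, for $t\ge0$,
\begin{equation}\label{main}
\|x(t)\|\le M\Theta\br t^{-\alpha},\qquad
\|y(t)\|\le M\Theta\br t^{-\alpha}+M\osc\big(P\psi,\br t^{-1/\alpha}\big).
\end{equation}
If $\osc(P\psi,h)=o(h^{\alpha^2})$ as $h\to0$, then
\begin{equation}\label{lim}
\lim_{t\to\infty}t^\alpha\binom{x(t)}{y(t)}=\frac1{\Gamma(1-\alpha)}\,\Delta(0)^{-1}\binom{\varphi(0)}{0}.
\end{equation}
\end{theorem}

\begin{proof}
We estimate $G*u$ for the forcing $u$ of Lemma \ref{lem:red}. Bounds for almost every $t$ suffice, since the solution is continuous.

In $\int G^0(r)u(t-r)\,dr$, the range $t/2<r\le t$ contributes at most $M\Theta\br t^{-2\alpha}$. On the range $r\le t/2$ we have $\br t^\alpha\|u(t-r)\|\le M\Theta$. Hence $\|G^0*u(t)\|\le M\Theta\br t^{-\alpha}$. By dominated convergence, $t^\alpha G^0*u(t)$ tends to the right-hand side of \eqref{lim}.

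Since $\nu^{kl}(\R)=0$, we have
\[
\nu^{kl}*u(t')=\int d\nu^{kl}(r)\,\big(u(t'-r)-u(t')\big).
\]
By \eqref{u} and Theorem \ref{thm:res}(ii), each block other than $(2,2)$ contributes at most $M\Theta2^{-l}\br k^{-1}\br{t'}^{-1-\alpha}$. Put $t'=t-t_{kl}$ and sum over $k,l$. By \eqref{sum}, these blocks contribute at most $M\Theta\br t^{-1}$ in total.

For the block $(2,2)$ let $h_k=\br k^{-1/\alpha}$ and $h=\br t^{-1/\alpha}$. The difference $g(t'-r)-g(t')$ is bounded by $\br{r/h_k}\osc(g,h_k)$. It vanishes unless $\br{t'}\le3\br r$, because $g$ is supported in $[0,2]$. Therefore
\[
\|\nu^{kl}_{22}*g(t')\|\le M2^{-l}\osc(g,h_k)\br{t'}^{1-L}.
\]
Moreover, $\br t\le\br k\br{l\tau_1}\br{t-t_{kl}}$ gives
\[
\osc(g,h_k)\le(1+h_k/h)\osc(g,h)\le2\big(\br{l\tau_1}\br{t-t_{kl}}\big)^{1/\alpha}\osc(g,h).
\]
As $L=3+1/\alpha$, the block $(2,2)$ contributes at most
\[
M\osc(g,h)\sum_{k,l}2^{-l}\br{l\tau_1}^{1/\alpha}\br{t-t_{kl}}^{-2}\le M\osc(g,h).
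\]
By \eqref{g}, this is at most $M\osc(P\psi,h)+M\Theta\br t^{-1}$. This block affects only $y$, so both assertions follow.
\end{proof}

We now show that, for nondegenerate systems, none of the four conditions can be weakened.

\begin{theorem}\label{thm:crit}
Let \eqref{sys} be nondegenerate. All its solutions tend to zero if and only if {\rm(H1)--(H4)} hold, and in that case $\sup_t\|(x,y)(t)\|\le M\Theta$. If {\rm(H1)--(H3)} do not all hold, there is an unbounded solution.
\end{theorem}

\begin{proof}
Sufficiency and the uniform bound follow from \eqref{main}. Suppose now that all solutions are bounded. By Lemmas \ref{lem:wp} and \ref{lem:red} and the uniform boundedness principle,
\begin{equation}\label{ub}
\sup_t\|(x,y)(t)\|\le M\Theta .
\end{equation}
For $\re s>0$ the Laplace transform gives $\Delta(s)(\hat x,\hat y)=(b_1,b_2)$, where
\begin{align*}
b_1(s)&=s^{\alpha-1}\varphi(0)+B\int_0^{\tau_1}e^{-st}\varphi(t-\tau_1)\,dt+E\int_0^{\tau_2}e^{-st}\psi(t-\tau_2)\,dt,\\
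b_2(s)&=D\int_0^1e^{-st}\psi(t-1)\,dt .
\end{align*}

\textbf{Step 1: (H1).} Take $\varphi=0$ and $\psi(t)=(1-|t+\frac12|/h)_+v$, with $v\in\C^n$ and $0<h<\frac12$. Continue $\psi$ to a function $y^0$ by $y^0(t)=Dy^0(t-1)$. Then $(x,y-y^0)$ solves \eqref{forced} with $f(t)=Ey^0(t-\tau_2)$ and $g=0$. On a fixed interval $[0,k]$, the function $f$ is bounded uniformly in $h$ and is supported on a set of measure $O(h)$. Hence $\Ia f\to0$ uniformly there as $h\to0$. By Lemma \ref{lem:wp}, $y(k-\frac12)\to D^kv$. So \eqref{ub} gives $\sup_k\|D^k\|<\infty$, which implies (H1).

\textbf{Step 2: a high-frequency limit.} Let $\mu\in\Sigma$, let $\kappa$ be an eigenvalue of $K_\mu$, and let $\theta$ be any real number with $e^{i\theta}=\mu$. Fix a sign and put
\[
\lambda=e^{\mp i\alpha\pi/2}e^{-i\theta\tau_2}\kappa .
\]
By nondegeneracy, $\lambda\ne0$. Choose a row vector $\ell$ and $v\in V_\mu$ with
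\[
\ell=\ell P_\mu,\qquad\ell CEP_\mu=\kappa\ell,\qquad\ell v=1 .
\]
By Step 1, $\ell D=\mu\ell$ and $Dv=\mu v$. For an integer $J\ge1$ and $|j|\le J$, set $a_j=1/j$ if $j\ne0$, $a_0=0$, and $c_j=1-|j|/(J+1)$. We claim that
\begin{equation}\label{key}
\Big|\sum_{|j|\le J}a_jc_j\exp\big(\lambda(\xi+j)^{-\alpha}T\big)\Big|\le M_0\qquad\text{for all }T\ge0,\ \xi>J,
\end{equation}
with $M_0$ independent of $J$ and $\xi$. By continuity, we may assume that $\xi$ is rational.

By Dirichlet's approximation theorem, there is a sequence of integers $q\to\infty$ along which every $q(\xi+j)$ is an integer and $q(\xi+j)\tau_2\to0$ modulo one. Put
\[
\varepsilon=(2\pi q)^{-\alpha},\qquad\omega_j=\theta\pm2\pi q(\xi+j).
\]
Then $e^{i\omega_j}=\mu$ and $e^{-i\omega_j\tau_2}\to e^{-i\theta\tau_2}$. The data $\varphi=0$, $\psi_q(t)=\sum_ja_je^{i\omega_jt}v$ are compatible. They are bounded independently of $J,\xi,q$, because the partial sums of $\sum_{j\ge1}j^{-1}\sin jt$ are uniformly bounded. By \eqref{ub}, the corresponding solutions $y_q$ are uniformly bounded. Let $M_0$ be a common bound for $|\ell y_q|$.

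Pass to a subsequence along which each function
\[
Z_{q,j}(T)=e^{-i\omega_jT/\varepsilon}y_q(T/\varepsilon)
\]
converges weak-$*$ in $L^\infty(0,\infty)$ to some $Z_j$. Fix $\sigma>0$ and let $s=i\omega_j+\varepsilon\sigma$. Then $\varepsilon\hat y_q(s)\to\hat Z_j(\sigma)$. Eliminating $\hat x$ from the transformed system gives
\begin{equation}\label{elim}
\Big[I-\mu^{-1}e^{-\varepsilon\sigma}D-\varepsilon\frac\lambda\kappa(\xi+j)^{-\alpha}CE+o(\varepsilon)\Big]\hat y_q(s)=b_2(s)+O(\varepsilon).
\end{equation}
Multiply \eqref{elim} by $\varepsilon$ and let $q\to\infty$. We get $(I-\mu^{-1}D)\hat Z_j(\sigma)=0$, so $\hat Z_j(\sigma)\in V_\mu$. Next, by orthogonality,
\[
\ell b_2(s)=\int_0^1e^{-\varepsilon\sigma t}\sum_{j'}a_{j'}e^{i(\omega_{j'}-\omega_j)t}\,dt\longrightarrow a_j .
\]
Multiplying \eqref{elim} on the left by $\ell$ and letting $q\to\infty$ now gives
\[
\big(\sigma-\lambda(\xi+j)^{-\alpha}\big)\,\ell\hat Z_j(\sigma)=a_j .
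\]
By uniqueness of the Laplace transform, $\ell Z_j(T)=a_j\exp(\lambda(\xi+j)^{-\alpha}T)$ almost everywhere.

The Fej\'er kernel $\Phi(t)=\sum_jc_je^{2\pi ijt}$ is even and nonnegative, with mean one. We have
\[
\Big|\sum_jc_j\,\ell Z_{q,j}(T)\Big|\le M_0\,\Phi(qT/\varepsilon).
\]
The right-hand side converges weak-$*$ to $M_0$. This proves \eqref{key}.

\textbf{Step 3: (H2) and (H3).} Taking $J=1$ in \eqref{key} excludes $\re\lambda>0$. Suppose that $\re\lambda=0$. The analytic functions $\xi\mapsto(\xi+j)^{-\alpha}$ are linearly independent, since they have different singularities. Each nontrivial rational relation among them therefore holds for only countably many $\xi$. Choose $\xi>J$ so that their values are rationally independent. By Kronecker's theorem, the supremum over $T\ge0$ in \eqref{key} equals
\[
\sum_j|a_j|c_j=2\sum_{j=1}^J\frac1j-\frac{2J}{J+1}.
\]
This exceeds $M_0$ for large $J$, a contradiction. Thus $\re\lambda<0$.

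Replacing $\theta$ by $\theta+2\pi k$, we see that $\re(e^{-2\pi ik\tau_2}\lambda)<0$ for all $k\in\Z$. If $\tau_2\notin\Z$, the points $e^{-2\pi ik\tau_2}\lambda$ either are dense in a circle about the origin or form a finite set with sum zero. Neither is possible in an open half-plane, so (H2) holds. The two choices of sign now give $\re(e^{\pm i\alpha\pi/2}\mu^{-m}\kappa)<0$, which is (H3). This also proves the last assertion of the theorem.

\textbf{Step 4: (H4).} Suppose that all solutions tend to zero and that $\det\Delta(s_0)=0$ with $\re s_0\ge0$. If $s_0=0$, a null vector of $\Delta(0)$ is a nonzero constant solution. So $s_0\ne0$.

Let $(\ell_1,\ell_2)\neq0$ be a left null vector of $\Delta(s_0)$. As $\sigma\downarrow0$, we have $(\ell_1,\ell_2)\Delta(s_0+\sigma)=O(\sigma)$ and $\sigma(\hat x,\hat y)(s_0+\sigma)\to0$. Hence
\[
\ell_1b_1(s_0)+\ell_2b_2(s_0)=0\quad\text{for all data.}
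\]
There are compatible data with prescribed $\varphi(0)$ and arbitrarily small $L^1$ norm, so $\ell_1=0$. Then $\ell_2D=e^{s_0}\ell_2$. Consequently $\int_0^1e^{-s_0t}\ell_2\psi(t-1)\,dt=0$ for every $\psi$ supported in $(-1,0)$. Thus $\ell_2=0$, a contradiction.
\end{proof}

\begin{remark}\label{rem:one}
For $\alpha=1$, solutions still depend continuously on the data, and Lemma \ref{lem:wp} and Steps 1--3 hold with the same proofs. They would give $\re(\pm i\mu^{-m}\kappa)<0$ for both signs, which is impossible. Hence every nondegenerate critical system of order one has an unbounded solution with continuous data.
\end{remark}

The next lemma shows that the term in \eqref{main} involving the modulus of continuity has the correct order on the H\"older scale.

\begin{lemma}\label{lem:inv}
Assume {\rm(H1)} and let $0<\gamma<1$. Let $x,y,F$ be continuous, with $y=\psi$ on $[-1,0]$ and
\[
\Da x=F,\qquad y(t)=Cx(t)+Dy(t-1)\quad(t\ge0).
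\]
If $\|F(t)\|+\|y(t)\|=O(t^{-\gamma})$ as $t\to\infty$, then $[P\psi]_{\alpha\gamma}<\infty$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on the solution. For $0<h\le1$ and $t\ge0$,
\[
x(t+h)-x(t)=\int_{-h}^t\big(g_\alpha(r+h)-g_\alpha(r)\big)F(t-r)\,dr .
\]
The kernel has $L^1(\R)$ norm $2h^\alpha/\Gamma(1+\alpha)$, which settles the case $t\le2$ of \eqref{incr} below. For $t>2$, the range $r\le t/2$ contributes at most $Mh^\alpha t^{-\gamma}$. On the range $r>t/2$ the kernel is at most $Mht^{\alpha-2}$, so that range contributes at most $Mht^{\alpha-1-\gamma}$. Thus
\begin{equation}\label{incr}
\|x(t+h)-x(t)\|\le Mh^\alpha\br t^{-\gamma}.
\end{equation}
Let $D_P$ be the restriction of $D$ to the range of $P$. By (H1), its negative powers are bounded. Solving the difference equation backwards gives, for $t\in[-1,0]$ and $k\ge1$,
\[
P\psi(t)=D_P^{-k}Py(k+t)-\sum_{j=1}^kD_P^{-j}PCx(j+t).
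\]
By \eqref{incr}, $\osc(P\psi,h)\le M(k^{-\gamma}+h^\alpha k^{1-\gamma})$. Now take $k=\lceil h^{-\alpha}\rceil$.
\end{proof}

\begin{theorem}\label{thm:holder}
Assume {\rm(H1)--(H4)} and let $0<\gamma\le\alpha$. For each solution of \eqref{sys},
\[
\|y(t)\|=O(t^{-\gamma})\ \text{ as }t\to\infty\quad\Longleftrightarrow\quad[P\psi]_{\alpha\gamma}<\infty .
\]
In particular, for any $\lambda>0$, the solution is bounded by a multiple of $E_\alpha(-\lambda t^\alpha)$ if and only if $P\psi$ is H\"older continuous with exponent $\alpha^2$ on $[-\tau_3,0]$.
\end{theorem}

\begin{proof}
If $[P\psi]_{\alpha\gamma}<\infty$, the decay follows from \eqref{main}. Conversely, let $y=O(t^{-\gamma})$. Since $x=O(t^{-\alpha})$ by \eqref{main}, the right-hand side of the first equation in \eqref{sys} is $O(t^{-\gamma})$, and Lemma \ref{lem:inv} applies. Finally, $E_\alpha(-\lambda t^\alpha)$ lies between two positive multiples of $\br t^{-\alpha}$; see \cite{GKMR}.
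\end{proof}

\begin{example}
Consider
\[
\Da x(t)=-2x(t)-y(t-\tau_2),\qquad y(t)=x(t)+y(t-1).
\]
Here $\Sigma=\{1\}$ and $K_1=-1$. If $\tau_2$ is not an integer, Theorem \ref{thm:crit} gives an unbounded solution. If $\tau_2=1$, then $\det\Delta(s)=s^\alpha+2-(s^\alpha+1)e^{-s}$. This has no zero with $\re s\ge0$, because $|s^\alpha+2|>|s^\alpha+1|$ there. So all solutions tend to zero.

Take $\tau_2=1$, $\varphi=0$ and $\psi(t)=|t+\frac12|^\beta$ with $0<\beta\le1$. For $\beta\ge\alpha^2$ we have $y=O(t^{-\alpha})$. For $\beta<\alpha^2$ we have $y=O(t^{-\beta/\alpha})$, and no larger exponent is possible.
\end{example}

\section{Linearized stability of critical fractional neutral FDEs}

Consider the neutral functional differential equation
\begin{equation}\label{neutral}
\Da\big[y(t)-Ny(t-\tau)\big]=A_0y(t)+B_0y(t-\tau)+H(t,y_t),\qquad y=\psi\ \text{ on }[-\tau,0],
\end{equation}
where $\rho(N)=1$ and $y_t(r)=y(t+r)$ for $r\in[-\tau,0]$. We assume that $H$ is continuous. On the closed unit ball of $C([-\tau,0];\R^n)$ we assume that it is Lipschitz in its second argument, uniformly in $t$, and that
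\begin{equation}\label{H}
\|H(t,\phi)\|\le M\|\phi\|_\infty^{1+\delta}\quad\text{for some }\delta>0 .
\end{equation}

With $x(t)=y(t)-Ny(t-\tau)$, the linear part of \eqref{neutral} becomes \eqref{sys}. All delays equal $\tau$, and
\[
A=A_0,\quad B=0,\quad E=A_0N+B_0,\quad C=I,\quad D=N,\quad\varphi\equiv\psi(0)-N\psi(-\tau).
\]
Condition (H2) holds with $m=1$, and the other conditions read as follows.
\begin{itemize}
\item[(N1)] The eigenvalues $\mu$ of $N$ of modulus one are semisimple.
\item[(N2)] For each such $\mu$, every eigenvalue $\kappa$ of $P_\mu(A_0+\mu^{-1}B_0)|_{V_\mu}$ is nonzero and $|\arg(-\kappa)|<(1-\alpha)\pi/2$.
\item[(N3)] $\det\big(s^\alpha(I-e^{-s\tau}N)-A_0-e^{-s\tau}B_0\big)\ne0$ whenever $\re s\ge0$.
\end{itemize}
For retarded fractional equations, a linearized stability theorem was proved in \cite{TTr}. In the critical neutral case it takes the following form.

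\begin{theorem}\label{thm:nl}
Assume {\rm(N1)--(N3)} and let $0<\gamma\le\alpha$. There are $\varepsilon_0,M>0$ such that, if
\[
\varepsilon:=\|\psi\|_\infty+[P\psi]_{\alpha\gamma}\le\varepsilon_0,
\]
then \eqref{neutral} has a unique global solution, and $\|y(t)\|\le M\varepsilon\br t^{-\gamma}$. Conversely, if a global solution of \eqref{neutral} is $O(t^{-\gamma})$, then $[P\psi]_{\alpha\gamma}<\infty$.
\end{theorem}

\begin{proof}
Decrease $\delta$ so that $\gamma'=\gamma(1+\delta)<1$. Compose $H$ with the radial retraction onto the unit ball. The modified map is globally Lipschitz and satisfies \eqref{H} everywhere. The contraction argument of Lemma \ref{lem:wp} gives a unique global solution of the modified equation. By Theorem \ref{thm:res},
\[
y=y^{\rm lin}+G_{21}*H(\cdot,y_\cdot),
\]
where $y^{\rm lin}$ solves the linear equation with the same data. By \eqref{main}, $\|y^{\rm lin}(t)\|\le M\varepsilon\br t^{-\gamma}$. By Theorem \ref{thm:res}(iii),
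\[
\int_0^t\|G_{21}(t-r)\|\br r^{-\gamma'}\,dr\le M\br t^{-\gamma'}\log(2+t)\le M\br t^{-\gamma}.
\]
Let $p(T)=\sup_{0\le t\le T}\br t^\gamma\|y_t\|_\infty$. This function is continuous, $p(0)\le\varepsilon$, and the estimates above give
\[
p(T)\le M_1\varepsilon+M_1p(T)^{1+\delta}
\]
with a constant $M_1\ge1$. The case $\varepsilon=0$ is trivial. If $\varepsilon>0$ and $M_1(2M_1\varepsilon)^\delta<\frac12$, then $p$ cannot reach the value $2M_1\varepsilon$, which is less than one. The solution thus stays in the open unit ball and is the unique solution of \eqref{neutral}. The converse follows from Lemma \ref{lem:inv} and \eqref{H}.
\end{proof}

The hypotheses follow from a delay-independent inequality resembling Halanay's condition $a>b$.

\begin{corollary}
Let $\|N\|=\rho(N)=1$ and $A_0=-aI$ with $a>0$. If
\begin{equation}\label{cos}
\|B_0\|<a\cos(\alpha\pi/2),
\end{equation}
then {\rm(N1)--(N3)} hold for every $\tau>0$. The constant is sharp: for $n=2$ and $N=I$ there is a matrix $B_0$ with $\|B_0\|=a\cos(\alpha\pi/2)$ for which the linear equation has an unbounded solution.
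\end{corollary}

\begin{proof}
Since $N$ is a contraction, (N1) holds. Moreover $\|P_\mu\|\le1$, because $P_\mu$ is the limit of the Ces\`aro means of $\mu^{-k}N^k$. Each $\kappa$ in (N2) therefore satisfies $|\kappa+a|<a\sin((1-\alpha)\pi/2)$, which implies (N2). For $\re s\ge0$,
\[
|s^\alpha+a|\ge|s|^\alpha+a\cos(\alpha\pi/2)>\|e^{-s\tau}(s^\alpha N+B_0)\|,
\]
which implies (N3).

For sharpness, identify $\R^2$ with $\C$ and let $B_0$ be multiplication by
\[
b=a-a\sin(\alpha\pi/2)\,e^{i(1-\alpha)\pi/2}.
\]
Then $|b|=a\cos(\alpha\pi/2)$. The eigenvalues $b-a$ and $\bar b-a$ of $K_1$ are nonzero and lie on the boundary of the sector in (H3). Theorem \ref{thm:crit} gives an unbounded solution.
\end{proof}

\begin{remark}
Ultimate boundedness under bounded forcing, which the Halanay inequality of \cite{TTWY} provides, is lost in the critical case. Assume (H1)--(H4) and take $g=0$ in \eqref{forced}. For bounded $f$, Theorem \ref{thm:res}(iii) gives $y=O(\log t)$. If $y$ were bounded for every bounded continuous $f$, the uniform boundedness principle would give $G_{21}\in L^1$. Then $(\Delta(i\omega)^{-1})_{21}\to0$ as $\omega\to\infty$. But if $e^{i\omega}=\mu\in\Sigma$ and $0\ne v\in V_\mu$, then $\Delta(i\omega)(0,v)=(-\mu^{-m}Ev,0)$, so that $(\Delta(i\omega)^{-1})_{21}Ev=-\mu^mv$. Hence some bounded forcing produces an unbounded solution.
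\end{remark}

\section*{Concluding remarks}

For nondegenerate critical systems, conditions (H1)--(H4) characterize asymptotic stability with continuous data. Under these conditions, an oscillation of frequency $\omega$ in $P\psi$ is damped on the time scale $|\omega|^\alpha$, while the memory of the Caputo derivative leaves a tail of size $t^{-\alpha}$. The two effects balance at the H\"older exponent $\alpha^2$. We have not treated systems in which some $K_\mu$ is singular, where higher powers of $s^{-\alpha}$ enter. Nor do we decide whether Theorem \ref{thm:nl} has a counterpart for data that are small only in the supremum norm.

\end{document}
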